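# A Short Convergence Proof for Recursive Maximum-Likelihood Estimation Under Markov Regime, With Explicit Step-Size Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishnamurthy and Yin stated that the projected recursive maximum-likelihood estimator for hidden Markov models and autoregressions with Markov regime follows a projected differential equation with probability one and converges to one of its invariant sets. We show that this statement needs a restriction on the step sizes. We then give a short, self-contained proof of all its conclusions under either of two restrictions. The first asks for nonincreasing steps of order $O(1/n)$ and needs only a first moment. The second admits steps $O(n^{-\gamma})$ when an envelope of the score has a moment of order greater than $1/\gamma$. The proof covers the original setting, in which the filter is treated as exogenous, geometrically ergodic noise. It also covers the on-line filter, provided the data are geometrically ergodic, the transition probabilities and densities are positive and continuously differentiable on the constraint set, and the log densities and their gradients have integrable envelopes.**

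***Index Terms*—Convergence, hidden Markov model, projected differential equation, recursive estimation, step size.**

## I. Introduction

Models with a hidden finite-state regime are used in signal processing and econometrics, where their parameters often have to be estimated while the data arrive. The recursive maximum-likelihood estimation (RMLE) algorithm does this with one projected gradient step per observation. Its analysis is delicate because the gradient comes from a filter that remembers all earlier observations and all earlier estimates.

LeGland and Mevel [8] proved convergence for hidden Markov models (HMMs). They form an extended Markov chain from the data, the filter, and the derivative of the filter, prove that it is geometrically ergodic [9], and use a Poisson equation. Along the same route, Tadić [15] obtained convergence to a single point for analytic models. Massé and Ollivier [12] gave a pathwise local analysis of a wider class of algorithms.

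Our subject is the convergence theorem of Krishnamurthy and Yin [4, Theorem 3.4], which includes autoregressive (AR) models with Markov regime. Its proof assumes ergodicity of the extended chain and treats that chain as exogenous noise. It then applies a perturbed test function argument and invokes two theorems of [6].

The contributions of this paper are the following.

1) In Section II, we use the fact that the on-line score is exactly the score of a time-inhomogeneous model. One deterministic inequality then approximates it by a function of the last $k+1$ observations and estimates, however the estimates move. This replaces the extended chain and the Poisson equation. It requires positive, smooth transition probabilities and densities.

2) In Section III, we derive every conclusion of [4, Theorem 3.4] from this inequality and a law of large numbers that does not involve the estimates. We assume one of the step-size conditions S1), S2). In the noise setting of [4], the inequality is trivial and the step-size condition is the only added hypothesis. In the on-line setting, we assume O1)–O3) below. No theorem on stochastic approximation is cited in the proof.

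3) In Section IV, we show that the theorem is false under its printed step-size assumptions, $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. Some restriction is therefore unavoidable, although we do not claim that ours is the weakest.

Several ingredients are known. The two-sided forgetting argument in Lemma 2.2 is that of Douc, Moulines, and Rydén [3] for a fixed parameter; see also [2], [7]. Differential equation limits for algorithms containing a stable filter go back to Ljung [11], and averaging over windows to Kushner and Clark [5]. Obtaining window averages from a strong law is standard [6], [10], as are Bernstein's blocking method and the use of a Liapunov function to locate limit sets [1], [5]. The simplification comes from applying the argument of [3] directly to the moving parameter. The resulting envelope also makes all limit paths Lipschitz, so that the differential equation can be identified pointwise.

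## II. Problem Formulation

### A. Signal Model

Let $\{X_n\}$ be an unobserved Markov chain on $\{1,\dots,r\}$ with transition matrix $A(\varphi)=(a_{xy}(\varphi))$, where $\varphi\in\mathbb R^p$. The observations are $Y_n$, and $Z_n=(Y_n,\dots,Y_{n-d})$. Given the past and $X_n=x$, the conditional density of $Y_n$ is $f_x(Z_n;\varphi)$. The case $d=0$ is the HMM. Write $f=(f_1,\dots,f_r)'$ and $F=\operatorname{diag}f$. The true parameter $\varphi^*$ lies in a compact constraint set $G$.

*Notation:* A prime denotes transposition, and $z_i^j=(z_i,\dots,z_j)$. The constant $\kappa$ may change from line to line. Expectations refer to the stationary law, while statements that hold with probability one (w.p. 1) allow any initial law.

Geometric ergodicity of a chain with kernel $P$ and invariant law $\pi$ is meant in total variation. We use two standard consequences [14]: $\|P^\ell(x,\cdot)-\pi\|\to0$ for all $x$, and
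$$\beta(\ell):=\int\|P^\ell(x,\cdot)-\pi\|\,\pi(dx)\quad\text{decays geometrically in }\ell. \tag{1}$$

### B. RMLE Algorithm

The prediction map and the incremental score are
$$T(z,u;\varphi)=\frac{A(\varphi)'F(z;\varphi)u}{f(z;\varphi)'u},\qquad
S(z,u,w;\varphi)=\frac{w'f(z;\varphi)+f_\varphi(z;\varphi)'u}{f(z;\varphi)'u},$$
where subscripts $u$ and $\varphi$ denote Jacobians. Fix $\varphi_0\in G$, a positive probability vector $u_0$, and an $r\times p$ matrix $w_0$ with zero column sums. With $\tilde Y_n=(Z_n,u_n,w_n)$ and $S_n=S(\tilde Y_n;\varphi_n)$, the algorithm is
$$u_{n+1}=T(Z_n,u_n;\varphi_n),\qquad w_{n+1}=T_u(Z_n,u_n;\varphi_n)w_n+T_\varphi(Z_n,u_n;\varphi_n), \tag{2}$$
$$\varphi_{n+1}=\Pi_G(\varphi_n+\varepsilon_nS_n)=\varphi_n+\varepsilon_nS_n+\varepsilon_nM_n. \tag{3}$$
Here $\Pi_G$ selects a nearest point of $G$, and (3) defines $M_n$, with $M_n=0$ if $\varepsilon_n=0$. The steps are deterministic, with $0\le\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$.

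We call (2)–(3) the *on-line setting*. The proof in [4] studies (3) with $\{\tilde Y_n\}$ regarded as a given process that the estimates do not influence. We call this the *noise setting* and state its conditions in Section III.

### C. Finite-Memory Approximation of the Score

In the on-line setting we assume the following.

O1) The chain $\{(X_n,Z_n)\}$ is geometrically ergodic.

O2) The stochastic matrix $A(\cdot)$ and the densities $f_x(z;\cdot)$ are continuously differentiable near $G$. On $G$, we have $f_x>0$ and $a_{xy}\ge\tilde\epsilon$ for some $\tilde\epsilon\in(0,1)$.

O3) Both $\max_x\sup_G|\log f_x(Z_0;\cdot)|$ and $b(Z_0)$ have finite expectation, where
$$b(z)=1+\max_x\sup_{\varphi\in G}|\nabla\log f_x(z;\varphi)|.$$

*Remark 2.1:* Condition C1) of [4] imposes the bound $\tilde\epsilon$ only at $\varphi^*$. A uniform bound is used there to verify the ergodicity condition C4) for AR models [4, Remark 2.7]. In the on-line setting we assume the uniform bound and O3), and we dispense with C3), C4), and A2) of [4]. For linear Gaussian AR models with variances bounded away from zero, O3) holds whenever $EY_0^2<\infty$.

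Let $s_k(z_0^k;\psi_0^k)$ be the score obtained at time $k$ when (2) is run on data $z_0^k$ with parameters $\psi_0^k\in G^{k+1}$, starting from uniform $u$ and $w=0$. It is continuous in $\psi_0^k$.

*Lemma 2.2:* Under O2), there are $\kappa<\infty$ and $\lambda\in(0,1)$ with the following property. Put $B_n=\sum_{j=0}^n\lambda^{n-j}b(Z_j)$. For every data sequence, every sequence $\{\varphi_j\}\subset G$ used in (2), and all $0\le k\le n$,
$$|S_n|\le\kappa B_n,\qquad |S_n-s_k(Z_{n-k}^n;\varphi_{n-k}^n)|\le\kappa\lambda^kB_n,\qquad |s_k(z_0^k;\cdot)|\le\kappa\sum_{j=0}^kb(z_j). \tag{4}$$

*Proof:* Regard the data and the $\varphi_j$ as fixed numbers, and shift all the $\varphi_j$ by the same small vector $\delta$. Define
$$W_j(x,y)=f_x(Z_j;\varphi_j+\delta)\,a_{xy}(\varphi_j+\delta)\quad(j\ge0),\qquad W_{-1}(x,y)=(u_0+w_0\delta)_y.$$
For $-1\le\nu\le n$, give the path $x_\nu^n$ the weight $\prod_{j=\nu}^{n-1}W_j(x_j,x_{j+1})$. Let $p_{\nu,n}$ be the total weight and $P_{\nu,n}$ the normalized law.

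The law of $x_n$ under $P_{-1,n}$ is the predictor $u_n(\delta)$ computed with the shifted parameters, and
$$p_{-1,n+1}/p_{-1,n}=f(Z_n;\varphi_n+\delta)'u_n(\delta).$$
By the chain rule, the derivative of $u_n(\delta)$ at $0$ obeys the recursion for $w_n$ and starts from $w_0$. Hence, at $\delta=0$, the gradient of $\log(p_{\nu,n+1}/p_{\nu,n})$ equals $S_n$ when $\nu=-1$. For the same reason, it equals $s_k(Z_{n-k}^n;\varphi_{n-k}^n)$ when $\nu=n-k$.

From now on $\delta=0$. Put $g_j=\nabla_\delta\log W_j(x_j,x_{j+1})$. Then $|g_j|\le\kappa b_j$, where $b_j=b(Z_j)$ and $b_{-1}=1$. Differentiating the finite sums gives
$$\nabla_\delta\log\frac{p_{\nu,n+1}}{p_{\nu,n}}=\sum_{j=-1}^n\Delta_{\nu,j},\qquad \Delta_{\nu,j}=E_{\nu,n+1}g_j-E_{\nu,n}g_j. \tag{5}$$
Here $E_{\nu,n}$ is expectation under $P_{\nu,n}$, and $E_{\nu,n}g_j$ is read as $0$ unless $\nu\le j<n$.

Under $P_{\nu,n}$ the path is Markov in both directions. Between times $i\ge0$ and $i+1$:

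- the backward kernel $y\to x$ is proportional to $\alpha(x)a_{xy}(\varphi_i)$, for a positive vector $\alpha$ that does not depend on $n$;
- the forward kernel $x\to y$ is proportional to $a_{xy}(\varphi_i)\tilde\alpha(y)$, for a positive vector $\tilde\alpha$ that does not depend on $\nu$.

Since $\tilde\epsilon\le a_{xy}\le1$, these kernels dominate $\tilde\epsilon$ times the normalized vectors $\alpha$ and $\tilde\alpha$, respectively. Each therefore contracts total variation by the factor $\rho=1-\tilde\epsilon$.

Running backward from time $n$ gives
$$|\Delta_{\nu,j}|\le\kappa\rho^{n-j}b_j. \tag{6}$$
Running forward from time $\nu=n-k$ gives $|\Delta_{-1,j}-\Delta_{\nu,j}|\le\kappa\rho^{j-\nu}b_j$ for $j\ge\nu$. Together with (6), this yields, for all $j\le n$,
$$|\Delta_{-1,j}-\Delta_{\nu,j}|\le\kappa\rho^{\max(n-j,\,j-\nu)}b_j\le\kappa\rho^{(k+n-j)/4}b_j, \tag{7}$$
because the maximum is at least $k/2$ and at least $n-j$. Take $\lambda=\rho^{1/4}$. Summing (6) over $j$ gives the first and third bounds in (4), and summing (7) gives the second. □

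### D. Kullback–Leibler Information

Let $l_n(\varphi)$ be the average of $\log f(Z_j;\varphi)'u_j$ over $0\le j\le n$, with the filter run at the fixed parameter $\varphi$. Put
$$H_k(\varphi)=Es_k(Z_0^k;\varphi,\dots,\varphi).$$

*Proposition 2.3:* Under O1)–O3), $H_k$ converges uniformly on $G$ to a continuous function $H$. For each $\varphi\in G$, $l_n(\varphi)\to l(\varphi)$ w.p. 1, where $l$ is continuous. Moreover $H=\nabla l$, in the sense that the increment of $l$ along any Lipschitz path $\psi$ in $G$ is $\int H(\psi)'\dot\psi\,dt$.

*Proof:* Each $H_k$ is continuous by dominated convergence. Applying (4) with uniform $u_0$ and $w_0=0$ gives $|H_n-H_k|\le\kappa\lambda^k$ for $n\ge k$.

Let $c_k=f(Z_n;\varphi)'u$, where $u$ is the predictor started from the uniform law at time $n-k$, with $k\ge1$. By O3) and Fubini's theorem, $E\log c_k$ is continuous and has gradient $H_k$ in the stated sense.

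By the forward contraction above, a predictor started earlier differs from $u$ by at most $\rho^k$ in each entry. All entries are at least $\tilde\epsilon$, so the earlier start changes $\log c_k$ by at most $\rho^k/\tilde\epsilon$. Thus $E\log c_k$ converges uniformly to a continuous $l$ with gradient $H$. The ergodic theorem for $\log c_k$, followed by $k\to\infty$, gives $l_n\to l$. □

The Kullback–Leibler information is $K(\varphi)=l(\varphi^*)-l(\varphi)$, so $H=-\nabla K$. Denote by $L_{\rm ML}$ the set of minimizers of $K$ on $G$.

## III. Asymptotic Properties

### A. Preliminaries

*Constraint Set:* We allow both kinds of compact set that appear in [4].

- $G$ is convex, and $C(\varphi)$ is its outward normal cone.
- $G=\{\varphi:q_i(\varphi)\le0\text{ for all }i\}$ for finitely many $C^1$ functions whose active gradients are linearly independent, and $C(\varphi)$ is the cone generated by those gradients.

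In either case $C(\varphi)$ is a closed convex cone, the graph of $C$ is closed, and
$$y-\Pi_G(y)\in C(\Pi_G(y)),\qquad v'(\psi-\varphi)\le o(|\psi-\varphi|)\quad\text{for }v\in C(\varphi),\ G\ni\psi\to\varphi. \tag{8}$$
For convex $G$ these are the basic properties of the normal cone. In the second case the graph is closed because linear independence keeps the multipliers locally bounded, and (8) follows from the Lagrange multiplier rule and first-order expansion of the active constraints.

*Interpolation:* Let $t_n=\sum_{i<n}\varepsilon_i$. Define $m(t)$ by $t_{m(t)}\le t<t_{m(t)+1}$ for $t\ge0$, and put $m(t)=0$ for $t<0$. Set
$$\varphi^n(t)=\varphi_{m(t_n+t)},\qquad M^n(t)=\sum_{i<m(t_n+t)}\varepsilon_iM_i-\sum_{i<n}\varepsilon_iM_i.$$
A sequence of functions $x^n$ on $\mathbb R$ is *equicontinuous in the extended sense* if $x^n(0)$ is bounded and, for each $R$,
$$\lim_{h\to0}\limsup_n\ \sup\{|x^n(t)-x^n(s)|:\ |s|,|t|\le R,\ |t-s|\le h\}=0.$$

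*Projected ODE:* A solution of the projected ordinary differential equation is an absolutely continuous path in $G$ with
$$\dot\varphi=H(\varphi)+\tilde m,\qquad \tilde m\in-C(\varphi)\quad\text{for almost every }t. \tag{9}$$
Applying (8) on both sides of a time of differentiability shows that $\dot\varphi$ is orthogonal to $C(\varphi)$. Thus $-\tilde m$ is the projection of $H$ onto $C(\varphi)$; equivalently, $\tilde m$ is the smallest correction that keeps the velocity in the tangent cone. Orthogonality also gives $H'\dot\varphi=|\dot\varphi|^2$. Solutions are therefore Lipschitz, and
$$\frac{d}{dt}K(\varphi(t))=-|\dot\varphi(t)|^2\quad\text{for almost every }t. \tag{10}$$

### B. Averaging

In the noise setting we use the following parts of A1) and A2) of [4].

N1) The process $\{\tilde Y_n\}$ is a function of a geometrically ergodic Markov chain.

N2) Each $S(y;\cdot)$ is continuous on $G$. The mean $H(\varphi)=ES(\tilde Y_0;\varphi)$ exists, is continuous, and equals $-\nabla K(\varphi)$. Moreover,
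$$|S(y;\varphi)-S(y;\psi)|\le\tilde\rho(\varphi-\psi)\hat\rho(y),$$
where $\tilde\rho,\hat\rho\ge0$ are measurable, $\tilde\rho$ is bounded on bounded sets, and for some $s>0$,
$$\limsup_n\sum_{i=n}^{m(t_n+s)}\varepsilon_i\hat\rho(\tilde Y_i)<\infty\quad\text{w.p. 1}.$$

In this setting we write $Z_n$ for $\tilde Y_n$, and we put
$$b=1+\sup_G|S(\cdot\,;\varphi)|,\qquad s_k(z_0^k;\psi_0^k)=S(z_k;\psi_k),\qquad\lambda=1/2.$$
Then (4) holds trivially, and $H_k=H$.

In both settings, the steps must satisfy one of the next two conditions.

S1) The sequence $\varepsilon_n$ is nonincreasing, and $\sup_n n\varepsilon_n<\infty$.

S2) $\varepsilon_n(\log n)^4\max_{0\le j\le n}b(Z_j)\to0$ w.p. 1.

The last part of the theorem uses the stability condition A3) of [4], in the following form.

L) The set $L_{\rm ML}$ is locally asymptotically stable for (9); in particular, it attracts all solutions starting in some neighborhood of it. Every solution starting outside a given set $L_G^1$ tends to $L_{\rm ML}$.

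*Remark 3.1:* If $Eb(Z_0)^q<\infty$, the Borel–Cantelli lemma gives $\max_{j\le n}b(Z_j)=O(n^{1/q})$. Thus S2) holds for all steps $\varepsilon_n=O(n^{-\gamma})$ with $q\gamma>1$, monotone or not.

Say that a sequence $\{\xi_i\}$ has *local mean* $\bar\xi$ if
$$\sum_{i=m(t)}^{m(t+h)-1}\varepsilon_i\xi_i\to h\bar\xi\quad\text{as }t\to\infty,\ \text{for every }h>0.$$
The weights in this window sum to $h+o(1)$. Hence changing $\xi_i$ by $o(1)$ does not change its local mean.

*Lemma 3.2:* Let $Z_n$ be a function of a geometrically ergodic chain $Q_n$. Let $b\ge1$ be finite, with $Eb(Z_0)<\infty$, and assume S1) or S2). Then w.p. 1, $\{B_n\}$ has local mean $Eb(Z_0)/(1-\lambda)$. If $\xi$ is Borel and $|\xi(z_0^k)|\le\kappa\sum_jb(z_j)$, then w.p. 1, $\{\xi(Z_{n-k}^n)\}$ has local mean $E\xi(Z_0^k)$.

*Proof:* The events in the conclusion are tail events of $\{Q_n\}$. So is the event in S2), because that condition forces $\varepsilon_n(\log n)^4\to0$. Convergence in total variation makes the probability of a tail event independent of the initial law. We may therefore take $\{Q_n\}$ stationary and two-sided.

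Replace $B_n$ by $\sum_{j\ge0}\lambda^jb(Z_{n-j})$, which changes it by $o(1)$. Split $\xi$ into coordinates and into positive and negative parts. The sequence $\xi_n$ to be averaged is now nonnegative, stationary, ergodic, and integrable.

*Case S1).* By Birkhoff's theorem, $\sigma_n=\sum_{0\le i<n}(\xi_i-E\xi_0)$ is $o(n)$. Summation by parts and monotonicity of the steps give, for all $N>n$,
$$\Big|\sum_{i=n}^{N-1}\varepsilon_i(\xi_i-E\xi_0)\Big|\le(2n\varepsilon_n+t_N-t_n)\sup_{i\ge n}\frac{|\sigma_i|}{i}.$$
This proves the claim.

*Case S2).* Let $I_j=[2^j,2^{j+1})$ and $\ell=cj$, where $c$ is a large integer. For large $j$ and $i\in I_j$, define $\xi_i^\circ$ in two stages. In the case of $B_i$, first drop the terms more than $\ell$ steps old. Then cap the value at $j^{-4}/\varepsilon_i$.

The dropped terms have total expectation at most $\kappa\sum_j2^j\lambda^{cj}<\infty$. By S2), the cap is eventually inactive. Hence $\xi_i-\xi_i^\circ\to0$ w.p. 1, and also in mean by uniform integrability. It remains to show that the window sums of $y_i=\varepsilon_i(\xi_i^\circ-E\xi_i^\circ)$ tend to zero. For $i\in I_j$,
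$$|y_i|\le j^{-4},\qquad Ey_i^2\le\kappa j^{-4}\varepsilon_i.$$

Split $I_j$ into residue classes modulo $2\ell$. Within a class, the $y_i$ depend on segments of the chain that are $\ell$ steps apart. Replacing the connecting transitions by $\pi$, one at a time, shows that their joint law is within $2^j\beta(\ell)$ of the product law.

Take $\theta=j^{7/2}$. Under the product law, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality give, for each subset $J$ of the class,
$$P\Big(\Big|\sum_Jy_i\Big|>\frac{3j}{\theta}+\theta\sum_JEy_i^2\Big)\le2e^{-3j}.$$
Apply this to the intersection of each class with each of the at most $4^j$ subintervals of $I_j$. The total failure probability is at most $2\ell\,[2\cdot4^je^{-3j}+2^j\beta(\ell)]$. By (1), this is summable in $j$ when $c$ is large.

Adding up the $2\ell$ classes, we find that w.p. 1, for all large $j$ and all intervals $J\subset I_j$,
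$$\Big|\sum_Jy_i\Big|\le\kappa j^{-3/2}+\kappa j^{-1/2}\sum_J\varepsilon_i.$$
Summing over $j$, a window of length $h$ that begins in $I_{j_0}$ has sum $O((1+h)j_0^{-1/2})$. This tends to zero. □

### C. Convergence

*Theorem 3.3:* Assume N1)–N2) in the noise setting, or O1)–O3) in the on-line setting. Assume also S1) or S2). Outside a single null set, the following hold.

a) The sequence $\{(\varphi^n,M^n)\}$ is equicontinuous in the extended sense. Every subsequence has a further subsequence that converges locally uniformly on $\mathbb R$. Each limit $(\varphi,M)$ is Lipschitz and satisfies (9) with $\tilde m=\dot M$.

b) The iterates converge to their set $\Gamma$ of limit points. This set is compact and invariant: through each of its points passes a solution of (9), defined on $\mathbb R$, that stays in $\Gamma$.

c) If L) also holds, then $\Gamma\subset L_G^1$ or $\Gamma\subset L_{\rm ML}$. In particular, if $L_G^1\cup L_{\rm ML}=\{\varphi^*\}$, then $\varphi_n\to\varphi^*$.

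*Proof:* We first check that $Eb(Z_0)<\infty$ in the noise setting. Apply Lemma 3.2, with envelope $1$, to $\min(\hat\rho,R)$ for each integer $R$. It shows that $sE\min(\hat\rho,R)$ is at most the finite upper limit in N2). Hence $E\hat\rho<\infty$, and $b\le1+|S(\cdot\,;\varphi_0)|+\kappa\hat\rho$ is integrable. From here on the two settings are treated together.

Let $D$ be a countable dense subset of $G$, and put
$$\mu_{k,\delta}(z_0^k)=\sup\big\{|s_k(z_0^k;\psi_0^k)-s_k(z_0^k;\tilde\psi_0^k)|:\ \psi_j,\tilde\psi_j\in G,\ \max_j|\psi_j-\tilde\psi_j|<\delta\big\}.$$
The supremum may be restricted to points of $D$, so it is measurable. By uniform continuity and dominated convergence, $E\mu_{k,\delta}\to0$ as $\delta\to0$.

Apply Lemma 3.2 to $B_n$, to $s_k(\cdot\,;\psi,\dots,\psi)$, and to $\mu_{k,\delta}$, for all $k$, all $\psi\in D$, and all rational $\delta>0$. Fix a sample path on which these countably many conclusions hold. The rest of the proof is deterministic.

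*Step 1: Compactness.* Since $\varphi_i\in G$ and $\Pi_G$ selects a nearest point, $|M_i|\le|S_i|$. By (4),
$$|\varphi_{i+1}-\varphi_i|+\varepsilon_i|M_i|\le\kappa\varepsilon_iB_i.$$
Hence there is a constant $\kappa_0$ such that, for every $h>0$,
$$\limsup_{t\to\infty}\sum_{i=m(t)}^{m(t+h)-1}\big(|\varphi_{i+1}-\varphi_i|+\varepsilon_i|M_i|\big)\le\kappa_0h. \tag{11}$$
This gives equicontinuity in the extended sense. From any subsequence, extract one that converges at all rational times. By (11), it converges locally uniformly to a $\kappa_0$-Lipschitz pair $(\varphi,M)$.

In the next two steps, $n\to\infty$ along this subsequence, and $t$ is a time at which $\varphi$ and $M$ are differentiable. The *window* is the set of $i$ with $m(t_n+t)\le i<m(t_n+t+h)$. For fixed $k$, and uniformly over the window, the iterates $\varphi_{i-k},\dots,\varphi_{i+1}$ lie within $\kappa_0h+o(1)$ of $\varphi(t)$.

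*Step 2: The drift.* Fix $k$ and a rational $\delta>0$. Choose $\psi\in D$ with $|\psi-\varphi(t)|<\delta/2$, and let $\kappa_0h<\delta/2$. For large $n$, (4) gives
$$|S_i-s_k(Z_{i-k}^i;\psi,\dots,\psi)|\le\kappa\lambda^kB_i+\mu_{k,\delta}(Z_{i-k}^i)$$
throughout the window. Multiply by $\varepsilon_i$, sum, and use (3). In the limit,
$$\Big|\frac{\varphi(t+h)-\varphi(t)}h-\frac{M(t+h)-M(t)}h-H_k(\psi)\Big|\le\kappa\lambda^k+E\mu_{k,\delta},$$
with $\kappa$ independent of $k$. Let $h\to0$, $\psi\to\varphi(t)$, $\delta\to0$, and $k\to\infty$, in this order. We obtain $\dot\varphi(t)=H(\varphi(t))+\dot M(t)$.

*Step 3: The constraint term.* Let $\chi(v)$ be the distance from $v$ to the convex cone $C(\varphi(t))$. It is subadditive and positively homogeneous. Fix $\eta>0$. Since the graph of $C$ is closed and the unit sphere is compact, $\chi(v)\le\eta|v|$ whenever $v\in C(\psi)$ and $\psi$ is close enough to $\varphi(t)$.

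By (8), $-M_i\in C(\varphi_{i+1})$. Summing over the window and using (11) gives, for small $h$,
$$\chi\big(M(t)-M(t+h)\big)\le\eta\kappa_0h.$$
Divide by $h$, then let $h\to0$ and $\eta\to0$. Thus $-\dot M(t)\in C(\varphi(t))$, which proves a).

*Step 4: Invariance.* Since $G$ is compact, $\Gamma$ is compact and $\operatorname{dist}(\varphi_n,\Gamma)\to0$. Given $x\in\Gamma$, apply a) along a subsequence on which $\varphi_n\to x$. The limit is a solution through $x$, and each of its values is a limit point of the iterates. This proves b).

*Step 5: Location of the limit points.* Subtract a constant from $K$ so that $\min_GK=0$. Suppose $\Gamma\not\subset L_G^1$. By b) and L), some solution in $\Gamma$ tends to $L_{\rm ML}$, so $\liminf K(\varphi_n)=0$. It remains to show that $\limsup K(\varphi_n)=0$.

Otherwise, choose $0<c<\limsup K(\varphi_n)$ so small that $L_{\rm ML}$ attracts every solution starting in $\{K\le c\}$. There are arbitrarily late pairs $\nu<n$ with
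$$K(\varphi_\nu)\le c/2,\qquad K(\varphi_i)<c\quad(\nu\le i<n),\qquad K(\varphi_n)\ge c.$$
The sets $\{K\le c/2\}$ and $\{K\ge c\}$ are a positive distance apart. By (11), there is $\tau>0$ such that $t_n-t_\nu\ge\tau$ for all sufficiently late pairs.

Along these indices $n$, a) gives a solution with $K(\varphi(t))\le c$ on $[-\tau,0)$ and $K(\varphi(0))\ge c$. By (10), this solution is constant on $[-\tau,0]$, at level $c$. Its value is therefore a rest point of (9) that lies in $\{K\le c\}$ but is not attracted to $L_{\rm ML}$. This contradiction proves c). □

*Remark 3.4:* Parts a)–c) contain all the conclusions of [4, Theorem 3.4]. We have corrected the sign in the relation $H=\partial K/\partial\varphi$ printed there, and we read the undefined set $\hat A_G$ as $L_{\rm ML}$. The hypothesis of infinitely many visits in the last assertion of that theorem is not needed.

*Remark 3.5:* Conditions S1) and S2) enter only through Lemma 3.2. The theorem therefore holds for any steps for which the conclusion of that lemma holds. Under S1), the data or noise need only be stationary and ergodic. In particular, if C4) of [4] is read as convergence against Lipschitz test functions only, the case S1) still applies to the stationary chain, because a unique invariant law is ergodic.

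The proof also covers the variant in which the filter is recomputed from time $0$ at the current estimate. For that variant, apply Lemma 2.2 with all parameters equal to $\varphi_n$.

## IV. Examples

In both examples $d=0$, $a_{xy}=1/r$, and all states have the same observation density. From time $1$ on, $u_n$ is uniform and $w_n=0$, so the extended chain is independent and identically distributed. Conditions C1)–C4) of [4] hold. Condition A2) of [4] holds with $\hat\rho=1$ and the sign corrected as in Remark 3.4.

*Example 1: Gaussian Observations:* Let the density be $N(\varphi,1)$, with $G=[-1,1]$ and $\varphi^*=0$. Then $S_n=Y_n-\varphi_n$ and $K(\varphi)=\varphi^2/2$. Every solution of (9) tends to $0$, and L) holds with $L_G^1=L_{\rm ML}=\{0\}$.

Take $\varepsilon_n=(\log(n+2))^{-1/2}$. Then $\sum_nP(\varepsilon_n|Y_n|\ge1)=\infty$, so $\varepsilon_n|Y_n|\ge1$ infinitely often w.p. 1. If $\varphi_n$ tended to $0$, then $|\varphi_{n+1}|$ would tend to $1$ along these times, a contradiction. Thus, w.p. 1, $\varphi_n$ does not converge to $\varphi^*$, and [4, Theorem 3.4] fails as printed. For comparison, S2) holds in this model for $\varepsilon_n=(\log(n+2))^{-5}$.

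*Example 2: Polynomial Steps:* Fix $0<\gamma<1/3$. Let $G=[-1,0]$, $\varphi^*=0$, and
$$f(y;\varphi)=e^{\varphi|y|-\Lambda(\varphi)}(1+|y|)^{-1-1/\gamma},$$
where $\Lambda$ normalizes the density. The function $\Lambda$ is three times continuously differentiable on $G$, with one-sided derivatives at $0$. The score $S_n=|Y_n|-\Lambda_\varphi(\varphi_n)$ has an envelope with finite moments of every order $q<1/\gamma$.

Take $\varepsilon_n=(n+1)^{-\gamma}$. Then $P(\varepsilon_n|Y_n|\ge1)$ is of order $1/n$. Hence, w.p. 1,
$$\varepsilon_nS_n=\varphi_{n+1}-\varphi_n-\varepsilon_nM_n$$
does not tend to zero, and equicontinuity fails. For these steps, moments of all orders below $1/\gamma$ are thus insufficient in the noise setting, while any order above $1/\gamma$ suffices by Remark 3.1. The same threshold appears for martingale difference noise in [13].

*Remark 4.1:* The gap in [4] lies in the proof of its Lemma 3.2. That proof asserts that $\sum_{i\ge n}\varepsilon_i\prod_{k=n}^i(1-\varepsilon_k)$ tends to $0$. By telescoping, the limit is $1$.

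## V. Conclusion

Under S1) or S2), the conclusions of [4, Theorem 3.4] follow from a finite-memory bound on the score and a law of large numbers over windows. This holds in the noise setting of [4] and, under O1)–O3), for the on-line algorithm. We have not determined the exact class of admissible step sizes. The results of [4] on rates of convergence, iterate averaging, and tracking are not treated here.
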